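\documentclass{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\resultbox}[1]{\noindent\fcolorbox{black}{gray!6}{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\vspace{0.5em}}

\begin{document}
\title{An Elementary Proof of the Movement Bound for CONES\\ under Time-Varying Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Convex Optimization with Nested Evolving Feasible Sets (CONES)}, an online algorithm has to stay inside a shrinking sequence of convex sets while keeping its regret and its movement cost small. Vaze \cite{Vaze} proved that, for time-varying strongly convex losses, the projected proximal algorithm has $O(1)$ regret and $O(\log T)$ movement cost. The movement bound there rests, through a lemma of Sarkar and Sinha, on the Stepanov--Teplitskaya theorem on self-contracted curves in arbitrary norms. We give a short, self-contained proof. One extra coordinate turns the proximal steps into exact Euclidean projections. The direction of each step is then rounded to one of boundedly many integer vectors, and the steps that share a vector are bounded by a telescoping sum. The proof gives an explicit constant and also covers convex losses.
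\end{abstract}

\section{Introduction}
We study CONES with time-varying losses, as formulated in \cite{Vaze}. Let $S_0=\cX\subset\bbR^d$ be a compact convex set of diameter at most $D$, and fix $x_0\in\cX$. In round $t=1,\dots,T$, an online algorithm $\cA$ sees a convex loss $f_t:\cX\to\bbR$ and a nonempty closed convex set $S_t\subseteq S_{t-1}$, and then plays $x_t\in S_t$. Its {\bf regret} and {\bf movement cost} are
\[
\mathrm{Regret}_\cA(T)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x^\opt)\bigr),
\qquad
M_\cA(T)=\sum_{t=1}^T\|x_t-x_{t-1}\|,
\]
where $x^\opt$ minimizes $\sum_{t\le T}f_t$ over $S_T$ and $\|\cdot\|$ is the Euclidean norm. All upper bounds below hold for every input. They concern the projected proximal algorithm, Prox, which for step sizes $\eta_t>0$ plays
\begin{equation}\label{eq:prox}
x_t=\arg\min_{x\in S_t}\Bigl\{f_t(x)+\frac{1}{2\eta_t}\|x-x_{t-1}\|^2\Bigr\}.
\end{equation}

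\subsection{Prior Work}
CONES with a fixed loss was introduced in \cite{CONES} and studied further in \cite{SC}. The following work is closest to ours.
\begin{enumerate}[leftmargin=*,nosep]
\item For {\bf time-varying losses}, Theorems \ref{thm:main}--\ref{thm:cvx} below are due to Vaze \cite{Vaze}, apart from the explicit constant. The hard part is the upper bound on $M_\cA(T)$, which is obtained in three stages. First, \eqref{eq:prox} is rewritten as a perturbed projection by means of subgradients and normal cones. Second, a lemma of Sarkar and Sinha \cite{SS} lifts such projections to a sequence that is \emph{self-contracted} in a non-standard norm, meaning that the distance to each later point never increases. Third, the length of that sequence is bounded by the deep theorem of Stepanov and Teplitskaya \cite{ST}, which holds for all norms.
\item For {\bf Euclidean self-contracted curves}, length bounds go back to Manselli and Pucci \cite{MP} and to Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL}. We borrow two ideas from this line of work: the chords from a point to all later points make pairwise non-obtuse angles, and length can be charged to the extent of the curve in fixed directions. A finite net of directions is used for this purpose in \cite{DDD}. Our Lemma \ref{lem:length} is a discrete case of these length bounds, and we prove it from scratch.
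\end{enumerate}

\subsection{Contributions}
We prove the main theorem of \cite{Vaze} without invoking any of the results above. Two observations, which we have not seen elsewhere, make the proof short.
\begin{enumerate}[leftmargin=*,nosep]
\item {\bf A lift that stays Euclidean.} The idea of lifting the iterates comes from \cite{SS}. We let the extra coordinate record a small fraction of the algorithm's own movement, in addition to the perturbations. This cancels the perturbations in the Euclidean inner product, so general norms are not needed.
\item {\bf A rounding lemma.} Given vectors with pairwise nonnegative inner products, any point can be rounded to a nearby integer point without decreasing its inner product with any of them (Lemma \ref{lem:round}). This replaces the spherical geometry and the width estimates of the Euclidean theory.
\end{enumerate}

\section{$f_t$'s are strongly convex}
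Throughout this section, each $f_t$ is $G$-Lipschitz and $\mu$-strongly convex on $\cX$, with $\mu>0$.

\subsection{Upper Bound}
\resultbox{%
\begin{theorem}[{\cite[Theorem 1]{Vaze}}]\label{thm:main}
Let $\cA$ be Prox \eqref{eq:prox} with $\eta_t=\frac1{\mu t}$. Then
\[
\mathrm{Regret}_\cA(T)\le\frac{\mu D^2}{2}
\qquad\text{and}\qquad
\boxed{M_\cA(T)\le C_d\Bigl(D+\frac G\mu(1+\log T)\Bigr),}
\]
where $C_d$ depends only on $d$. One may take $C_d=4(d+2)^2(2d+5)^{2d+2}$.
\end{theorem}}

The proof is in Section \ref{sec:main}. To see the idea, ignore the losses, so that $x_t$ is the projection of $x_{t-1}$ onto $S_t$. The progress made by a step in its own direction is then never undone. Hence all steps in one and the same direction have total length at most $D$, and the only obstacle is that there are infinitely many directions. Rounding leaves boundedly many of them and preserves the property that progress is never undone. The lift reduces the problem with losses to this situation.

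\begin{remark}
The movement analysis uses Prox only through inequality \eqref{eq:almost} below. Iterates of the form $x_t=\Pi_{S_t}(x_{t-1}-e_t)$ satisfy that inequality with $\delta_t=\|e_t\|$, since $\ip{x_t-x_{t-1}+e_t}{y-x_t}\ge0$ for $y\in S_t$. So the movement lemma of \cite{SS} follows from the same proof.
\end{remark}

\subsection{Lower Bound}
For completeness, we include the matching lower bound.

\vspace{0.5em}
\resultbox{%
\begin{theorem}[{\cite[Theorem 2]{Vaze}}]\label{thm:lb}
Let $\cA$ satisfy $\mathrm{Regret}_\cA(t)\le R(t)$ for all $t$ and all inputs, where $R(t)=o(t)$. Then $M_\cA(T)=\Omega(\log T)$ on some sequence of $1$-strongly convex, $1$-Lipschitz losses.
\end{theorem}}

{\it Discussion:} The proof in Section \ref{sec:lb} uses the phases and quadratic losses of \cite{Vaze}. We let the minimizers alternate, so that the input is fixed in advance, and we compare with the current minimizer instead of computing $x^\opt$.

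\section{$f_t$'s are convex}
The movement analysis does not need strong convexity, so it also yields the trade-off for convex losses.

\vspace{0.5em}
\resultbox{%
\begin{theorem}[{\cite[Theorem 3]{Vaze}}]\label{thm:cvx}
Let each $f_t$ be convex and $G$-Lipschitz, let $\epsilon>0$, and let $\cA$ be Prox \eqref{eq:prox} with $\eta_t=\eta=\frac{D^2}{\epsilon T}$. With $C_d$ as in Theorem \ref{thm:main},
\[
\mathrm{Regret}_\cA(T)\le\frac{\epsilon T}{2}
\qquad\text{and}\qquad
M_\cA(T)\le C_d\Bigl(D+\frac{GD^2}{\epsilon}\Bigr).
\]
For $\epsilon=T^{-\beta}$ with $\beta\in[0,1]$, these bounds are $O(T^{1-\beta})$ and $O_d(T^\beta)$.
\end{theorem}}

The lower bound of \cite{Vaze} for weakly adaptive algorithms is independent of these arguments, and we do not revisit it.

\section{Conclusion}
The guarantees of Prox for CONES follow from one optimality inequality, a lift, and a rounding step, with no appeal to the theory of self-contracted curves. The argument also makes the dependence on the dimension explicit. A small variation of it (Remark \ref{rem:exp}) gives $C_d=2^{O(d)}$, which for large $d$ is smaller than the $O(d^{d/2})$ factor reported in \cite{SC} for earlier projection-based analyses.

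\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
\begin{proof}
The objective in \eqref{eq:prox} is $(\mu+1/\eta_t)$-strongly convex, so its value at any $y\in S_t$ exceeds its minimum over $S_t$ by at least $\frac12(\mu+1/\eta_t)\|y-x_t\|^2$. That is,
\begin{equation}\label{eq:three}
f_t(x_t)-f_t(y)\le
\frac{\|y-x_{t-1}\|^2-\|y-x_t\|^2-\|x_t-x_{t-1}\|^2}{2\eta_t}-\frac\mu2\|y-x_t\|^2
\qquad\forall\, y\in S_t.
\end{equation}

\noindent{\bf Regret.}
Take $y=x^\opt$. Since $\eta_t=1/(\mu t)$, the right side of \eqref{eq:three} is at most
\[
\frac\mu2\Bigl(t\|y-x_{t-1}\|^2-(t+1)\|y-x_t\|^2\Bigr).
\]
These terms telescope, and their sum is at most $\frac\mu2\|y-x_0\|^2\le\mu D^2/2$.

\medskip
\noindent{\bf Movement cost.}
The numerator in \eqref{eq:three} equals $2\ip{x_t-x_{t-1}}{y-x_t}$, and the left side is at least $-G\|y-x_t\|$. By nestedness we may take $y=x_s$ for any $s\ge t$. With $\delta_t:=G\eta_t$, this gives
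\begin{equation}\label{eq:almost}
\ip{x_t-x_{t-1}}{x_s-x_t}\ge-\delta_t\|x_s-x_t\|,\qquad 1\le t\le s\le T.
\end{equation}
The next lemma, proved below, handles the case $\delta_t=0$.

\begin{lemma}\label{lem:length}
Let $z_0,\dots,z_T\in\bbR^n$ have pairwise distances at most $\Delta$, and suppose that
\begin{equation}\label{eq:exact}
\ip{z_t-z_{t-1}}{z_s-z_t}\ge0,\qquad 1\le t\le s\le T.
\end{equation}
Then $\sum_{t=1}^T\|z_t-z_{t-1}\|\le c_n\Delta$, where $c_n=(n+1)(2n+3)^n$.
\end{lemma}

Let $\lambda=2c_{d+1}$, and lift $x_t$ to $z_t=(x_t,h_t)\in\bbR^{d+1}$, where
\[
h_0=0,\qquad h_t=h_{t-1}+\lambda\delta_t+\frac{\|x_t-x_{t-1}\|}{\lambda}.
\]
For $s\ge t$ we have $h_t-h_{t-1}\ge\lambda\delta_t$ and, by the triangle inequality, $h_s-h_t\ge\|x_s-x_t\|/\lambda$. Hence
\[
(h_t-h_{t-1})(h_s-h_t)\ge\delta_t\|x_s-x_t\|.
\]
Adding this to \eqref{eq:almost} gives \eqref{eq:exact}. The points $z_t$ have pairwise distances at most $D+h_T$, so Lemma \ref{lem:length} yields
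\[
M_\cA(T)\le\sum_{t=1}^T\|z_t-z_{t-1}\|\le\frac\lambda2(D+h_T)
=\frac{\lambda D}2+\frac{\lambda^2}2\sum_{t=1}^T\delta_t+\frac{M_\cA(T)}2 .
\]
Move the last term to the left and set $C_d=\lambda^2\ge\lambda$. Then
\begin{equation}\label{eq:move}
M_\cA(T)\le C_d\Bigl(D+G\sum_{t=1}^T\eta_t\Bigr).
\end{equation}
The theorem follows because $\sum_{t\le T}\eta_t\le(1+\log T)/\mu$.
\end{proof}

Call a set $W\subset\bbR^n$ \emph{acute} if $\ip{w}{w'}\ge0$ for all $w,w'\in W$. We derive Lemma \ref{lem:length} from the following rounding lemma.

\begin{lemma}\label{lem:round}
Let $W\subset\bbR^n$ be finite and acute. For every $u\in\bbR^n$ there is $v\in\bbZ^n$ such that $\|v-u\|\le n$ and $\ip vw\ge\ip uw$ for all $w\in W$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:length}]
By \eqref{eq:exact}, $\|z_s-z_t\|\le\|z_s-z_{t-1}\|$ whenever $t\le s$. Iterating, $\|z_s-z_r\|\le\|z_s-z_{t-1}\|$ for $t\le r\le s$, and so
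\[
2\ip{z_r-z_{t-1}}{z_s-z_{t-1}}=\|z_r-z_{t-1}\|^2+\|z_s-z_{t-1}\|^2-\|z_s-z_r\|^2\ge0 .
\]
Thus $W_t=\{z_s-z_{t-1}:t\le s\le T\}$ is acute.

Write $z_t-z_{t-1}=\ell_tu_t$ with $\ell_t=\|z_t-z_{t-1}\|$, taking $u_t=0$ if $\ell_t=0$. Lemma \ref{lem:round}, applied to $W_t$ and $u_t$, gives a \emph{label} $v_t\in\bbZ^n$ with $\|v_t\|\le n+1$ and
\begin{equation}\label{eq:label}
\ip{v_t}{z_s-z_{t-1}}\ge\ip{u_t}{z_s-z_{t-1}}=\ell_t+\ip{u_t}{z_s-z_t}\ge\ell_t,
\qquad t\le s\le T,
\end{equation}
where the last inequality is \eqref{eq:exact}.

Let $t_1<\dots<t_m$ be the steps that carry a given label $v$, and put $t_{m+1}=T+1$. Using \eqref{eq:label} with $t=t_j$ and $s=t_{j+1}-1$,
\begin{equation}\label{eq:tele}
\sum_{j=1}^m\ell_{t_j}\le\sum_{j=1}^m\ip{v}{z_{t_{j+1}-1}-z_{t_j-1}}=\ip{v}{z_T-z_{t_1-1}}\le\|v\|\Delta .
\end{equation}
Labels are integer vectors of norm at most $n+1$, so there are at most $(2n+3)^n$ of them. Summing \eqref{eq:tele} over the labels proves the lemma.
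\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $B$ be the closed unit ball, and consider the convex set
\[
K=\{y\in B:\ \ip yw\ge0\ \ \forall\, w\in W\}.
\]
We first show that
\begin{equation}\label{eq:diff}
\text{every } g\in B \text{ can be written as } g=p-q \text{ with } p,q\in K.
\end{equation}
As in Moreau's decomposition \cite{Moreau}, let $p$ be the projection of $g$ onto the closed convex cone generated by $W$, and let $q=p-g$. Since $W$ is acute, $\ip pw\ge0$ for all $w\in W$. The projection satisfies $\ip{q}{y-p}\ge0$ for every $y$ in the cone. Taking $y=p+w$ gives $\ip qw\ge0$. Taking $y=0$ gives $\ip qp\le0$, so $\|p\|^2+\|q\|^2\le\|p-q\|^2\le1$. This proves \eqref{eq:diff}.

Apply \eqref{eq:diff} to the standard basis vectors $e_1,\dots,e_n$, to get points $q_i$ with $q_i\in K$ and $q_i+e_i\in K$. Obtain $v\in\bbZ^n$ by rounding up each coordinate of $u+\sum_iq_i$. Then
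\[
v-u=\sum_{i=1}^n(q_i+\theta_ie_i)\qquad\text{for some }\theta_i\in[0,1).
\]
By convexity, each of the $n$ summands lies in $K$. Hence $\|v-u\|\le n$ and $\ip{v-u}{w}\ge0$ for all $w\in W$.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete. The following remark serves only to improve the constant.

\begin{remark}\label{rem:exp}
One may take $c_n=2\cdot8^n$, and hence $C_d=16\cdot64^{d+1}$. The Rogers--Shephard inequality \cite{RS} states that $\vol(K-K)\le\binom{2n}{n}\vol(K)$ for every compact convex $K\subset\bbR^n$. Let $K_t$ be the set $K$ associated with $W_t$. By \eqref{eq:diff}, $B\subseteq K_t-K_t$, so $\vol(K_t)\ge4^{-n}\vol(B)$. (Exponential volume bounds for self-dual cones, also based on Moreau's decomposition, appear in \cite{HPS}.) Every $v\in u_t+K_t\subseteq2B$ satisfies \eqref{eq:label} in place of $v_t$. As in \eqref{eq:tele}, it follows that
\[
\sum_{t:\,v\in u_t+K_t}\ell_t\le2\Delta\qquad\forall\, v\in2B.
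\]
Integrating over $v\in2B$ gives $4^{-n}\sum_t\ell_t\le2^n\cdot2\Delta$.
\end{remark}

\section{Proof of Theorem \ref{thm:lb}}\label{sec:lb}
\begin{proof}
Let $S_t=\cX=[-\frac12,\frac12]$ for all $t$. For $k\ge0$, phase $k$ consists of the rounds $33^{k-1}<t\le33^k$, and in these rounds $f_t(x)=\frac12(x-a_k)^2$ with $a_k=(-1)^k/2$. These losses are $1$-strongly convex and $1$-Lipschitz, with values in $[0,\frac12]$.

Fix $k\ge1$ and let $N=33^{k-1}$. Over the first $33N$ rounds, the fixed action $a_k$ pays at most $N/2$. If $|x_t-a_k|\ge\frac14$ in all $32N$ rounds of phase $k$, then $\cA$ pays at least $N$, so $R(33N)\ge N/2$. Since $R(t)=o(t)$, there is $k_0$ such that this is impossible for all $k\ge k_0$. Each phase $k\ge k_0$ therefore contains an action within $\frac14$ of $a_k$. Such actions from consecutive phases are at least $\frac12$ apart, so
\[
M_\cA(T)\ge\tfrac12\bigl(\lfloor\log_{33}T\rfloor-k_0\bigr)=\Omega(\log T).\qedhere
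\]
\end{proof}

\section{Proof of Theorem \ref{thm:cvx}}
\begin{proof}
The derivations of \eqref{eq:three} and \eqref{eq:move} are valid for $\mu=0$ and for any positive step sizes. Summing \eqref{eq:three} with $y=x^\opt$ and $\eta_t=\eta$ gives $\mathrm{Regret}_\cA(T)\le D^2/(2\eta)=\epsilon T/2$. By \eqref{eq:move}, $M_\cA(T)\le C_d(D+G\eta T)=C_d(D+GD^2/\epsilon)$.
\end{proof}

\end{document}
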